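# A Short Analysis of FirstFit on Open and Closed Unit Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

On closed unit intervals, the FirstFit algorithm uses at most $2\omega-1$ colors, where $\omega$ is the optimal number of colors. The classical proof fails once open and closed unit intervals may occur together. For such inputs, Krekelberg and Liu (2025) gave the upper bound $\lceil \frac73\omega\rceil-2$ through a long case analysis.

We give a one-page proof of this bound for every $\omega\notin\{2,3\}$. The exception is necessary: for $\omega\in\{2,3\}$ the stated bound is false, and we show that the exact worst case is $2\omega$. The proof selects one neighbor of a high-colored interval and then counts the intervals through one point. It also yields the known bound of $2\omega$ for integral endpoints. A short additional argument improves the general bound to $\max\{2\omega,\lfloor\frac{23}{10}\omega\rfloor-1\}$.

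## 1 Introduction

We consider online coloring of unit-length intervals, each of which is either open or closed. The intervals arrive one at a time. Each must at once receive a permanent color that differs from the colors of the earlier intervals it meets. The FirstFit algorithm always takes the smallest admissible positive integer. We compare the number of colors it uses with the optimal number $\omega$.

If all intervals are closed, every interval that meets $[0,1]$ contains $0$ or $1$, and the bound $2\omega-1$ follows. In a mixed input, $[0,1]$ can meet three pairwise disjoint intervals: $[-1,0]$, $(0,1)$ and $[1,2]$. The same count then gives only about $3\omega$. The question is how much of this loss an adversary can realize.

#### Related work

For intervals of arbitrary lengths, the best possible guarantee of a deterministic online algorithm is $3\omega-2$ colors [1, 5].

**FirstFit.** For arbitrary lengths, the competitive ratio of FirstFit is at least $5$ [4]. A recent preprint [3] lowers the upper bound from $8$ [7] to $3+2\sqrt2$. For closed unit intervals, the worst case is exactly $2\omega-1$ colors [1, 2]. For open and closed unit intervals, Biró and Curbelo obtained a lower bound of $2\omega$, as reported in [6]. Krekelberg and Liu [6] gave the upper bounds $2\omega$ for integral endpoints and $\lceil\frac73\omega\rceil-2$ for arbitrary endpoints. We know of no other proof of the latter.

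**FirstFit and counting.** Chrobak and Ślusarek [1] and Epstein and Levy [2] bound the color of an interval by counting its neighbors. Krekelberg and Liu introduced the idea of counting from a *pivot*, a neighbor with a high color but few intersections. They fix an optimal coloring and classify its color classes by how they meet the interval under study. Their analysis then uses three candidate pivots, four fractional parameters and four cases, the last of which balances two estimates.

#### Our contribution

We reprove both theorems of [6] from first principles.

**Theorem 1.** *On open and closed unit intervals with integral endpoints, FirstFit uses at most $2\omega$ colors.*

**Theorem 2.** *On open and closed unit intervals with arbitrary endpoints, FirstFit uses at most $\lceil\frac73\omega\rceil-2$ colors if $\omega\notin\{2,3\}$. If $\omega\in\{2,3\}$, it uses at most $2\omega=\lceil\frac73\omega\rceil-1$ colors, and this is attained.*

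The bound is stated in [6] without an exception. However, several cases of the proof there end with the estimate $2\omega$, which is larger for small $\omega$. Theorem 2 thus proves the statement of [6] for every $\omega$ for which it is true, and corrects it for the other two.

We take from [6] the idea of a pivot and the special role of the three aligned intervals above. The simplification comes from choosing the pivot by the size of its neighborhood instead of by its location. Every higher-colored neighbor then has a large neighborhood. Such an interval is closed, and its interior occurs in the input at least as often as the interval itself. We can therefore count it twice at a suitable point. This removes the optimal coloring, the fractional parameters and the choice among pivots.

The same count also shows that $\frac73$ is not the right constant.

**Theorem 3.** *On open and closed unit intervals with arbitrary endpoints, FirstFit uses at most $\max\{2\omega,\lfloor\frac{23}{10}\omega\rfloor-1\}$ colors.*

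#### Paper organization

Section 2 contains the notation and our two lemmas. Section 3 deduces Theorem 1. Section 4 deduces Theorem 2 and then gives the extra step for Theorem 3. Section 5 concludes.

## 2 Preliminaries and key lemmas

The input is a finite nonempty sequence of unit intervals, each open or closed. Intervals may repeat, and we always count them with multiplicity. We use the following notation.

- The *position* of an interval $X$ is its left endpoint, and $X^\circ$ is its interior.
- $m(X)$ is the number of copies of $X$ in the input, possibly zero.
- $N[X]$ is the collection of *neighbors* of an input interval $X$: the input intervals that meet $X$, including $X$ itself.
- $\mathrm{FF}(X)$ is the color that FirstFit gives to $X$.

It is standard that $\omega$ equals the largest number of input intervals with a common point. The only property of FirstFit that our upper bounds need is that

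$$\text{each of the colors } 1,\dots,\mathrm{FF}(X) \text{ appears in } N[X]. \tag{1}$$

Translating or reflecting the input changes no color. Throughout, we fix an $\varepsilon>0$ smaller than the distance between any two distinct endpoints of input intervals.

**Counting neighbors.** We first apply the classical count [1, 2] with several choices of two points. Part (a) also appears in [6].

**Lemma 4 (Two-point bound).** *Let $X$ be an input interval with position $x$.*

*(a) If $X$ is open, then $|N[X]|\le 2\omega-1$.*

*(b) If $X$ is closed and $Z$ is any one of $[x-1,x]$, $(x,x+1)$, $[x+1,x+2]$, then*
$$|N[X]|\le 2\omega-m(X)+m(Z).$$

*Proof.* Assume $x=0$. A neighbor with position in $(-1,0)$ contains both $0$ and $\varepsilon$. A neighbor with position in $(0,1)$ contains both $1-\varepsilon$ and $1$. Every other neighbor is a copy of $[-1,0]$, $(0,1)$, $[0,1]$ or $[1,2]$. This gives the following table.

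| $X$ | two points | neighbors containing neither point |
|---|---|---|
| $(0,1)$ | $\varepsilon,\ 1-\varepsilon$ | none |
| $[0,1]$ | $\varepsilon,\ 1$ | copies of $[-1,0]$ |
| $[0,1]$ | $0,\ 1$ | copies of $(0,1)$ |
| $[0,1]$ | $0,\ 1-\varepsilon$ | copies of $[1,2]$ |

In each row, the $m(X)\ge1$ copies of $X$ contain both points. Hence at most $2\omega-m(X)$ intervals contain at least one of the two. ∎

Call an input interval $X$ *crowded* if $|N[X]|\ge2\omega$. By Lemma 4,

$$\text{every crowded interval } X \text{ is closed and satisfies } m(X^\circ)\ge m(X). \tag{2}$$

**The pivot.** Next, we show that a color above $2\omega$ forces many crowded intervals on one side.

**Lemma 5 (Pivot lemma).** *Suppose that $\mathrm{FF}(I)=2\omega+k$ with $k\ge1$. After translating and possibly reflecting the input, the following hold.*

*(a) $I=[0,1]$ and $m(I^\circ)\ge k+1$.*

*(b) The collection $\mathcal S$ of crowded intervals with position in $(-1,0)$ has at least $k+1$ members.*

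*Proof.* By (1), $|N[I]|\ge2\omega+k$. So $I$ is closed, and we may assume $I=[0,1]$. Lemma 4(b) gives

$$m(Z)\ge m(I)+k\qquad\text{for each } Z\in\{[-1,0],\ (0,1),\ [1,2]\},$$

which proves (a).

None of these three intervals is crowded. Indeed, $(0,1)$ is open. If $X$ is $[-1,0]$ or $[1,2]$, then Lemma 4(b) with $Z=I$ gives $|N[X]|\le 2\omega-m(X)+m(I)<2\omega$. Hence every crowded neighbor of $I$ is closed and has its position in $(-1,1)$.

**Pick a pivot.** Among the neighbors of $I$ that are not crowded, let $I^*$ have the highest color. It exists because $(0,1)$ is such a neighbor. Reflecting about $\frac12$ if necessary, assume that the position of $I^*$ is in $[0,1]$.

Then $I^*$ meets every closed unit interval with position in $[0,1)$: either the two positions differ by less than $1$, or $I^*=[1,2]$ and the other interval is $[0,1]$. So every crowded neighbor of $I$ belongs to $N[I^*]\cup\mathcal S$.

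**Bound the size of $\mathcal S$.** Consider a color $c\le 2\omega+k$. If $c\le\mathrm{FF}(I^*)$, then $c$ appears in $N[I^*]$ by (1). Otherwise, $c$ appears on a neighbor of $I$, again by (1), and that neighbor is crowded by the choice of $I^*$. In both cases $c$ appears in $N[I^*]\cup\mathcal S$. Since $I^*$ is not crowded,

$$2\omega+k\le |N[I^*]|+|\mathcal S|\le 2\omega-1+|\mathcal S|.$$

This proves (b). ∎

## 3 Warm-up: Integral endpoints

**Proof of Theorem 1.** If some color exceeded $2\omega$, Lemma 5 would give two input intervals whose positions differ by a number strictly between $0$ and $1$. This is impossible when all endpoints are integers. ∎

## 4 General case: Arbitrary endpoints

### 4.1 Proof of Theorem 2

**The upper bound.** Suppose that $\mathrm{FF}(I)=2\omega+k$ with $k\ge1$, and apply Lemma 5. The following input intervals are distinct, and all contain the point $\varepsilon$:

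- the interval $I$;
- the copies of $I^\circ$, at least $k+1$ in number;
- the members of $\mathcal S$, at least $k+1$ in number;
- the copies of the interiors of members of $\mathcal S$. By (2), summed over the distinct positions in $\mathcal S$, there are at least $|\mathcal S|\ge k+1$ of these.

Therefore

$$\omega\ge 3k+4,$$

and so $k\le\lfloor\frac{\omega-4}{3}\rfloor=\lceil\frac\omega3\rceil-2$. It follows that FirstFit uses at most $\max\{2\omega,\lceil\frac73\omega\rceil-2\}$ colors.

This maximum equals $\lceil\frac73\omega\rceil-2$ for $\omega\ge4$, and $2\omega$ for $\omega\in\{2,3\}$. For $\omega=1$ the intervals are pairwise disjoint, and FirstFit uses $1=\lceil\frac73\rceil-2$ color.

**The two exceptional values.** Write $\pm X$ for the pair consisting of $X$ and its mirror image about $0$. Present the following groups in order.

| group | intervals |
|---|---|
| 1 | $\pm(0,1),\ \pm[2,3]$ |
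| 2 | $(-\frac12,\frac12),\ \pm[\frac32,\frac52]$ |
| 3 | $\pm[\frac12,\frac32]$ |
| 4 | $\pm[1,2]$ |
| 5 | $[-1,0]$ |
| 6 | $[0,1]$ |

The intervals within a group are pairwise disjoint, and each interval meets a member of every earlier group. So FirstFit uses six colors.

The intervals with integral endpoints cover each point at most twice, and they cover the points $\pm\frac32$ only once. The other intervals cover $\pm\frac32$ twice and every other point at most once. Hence $\omega=3$.

Deleting groups 2 and 3 leaves an input with $\omega=2$ on which FirstFit uses four colors. ∎

### 4.2 Proof of Theorem 3

This refinement is not needed for Theorems 1 and 2. Suppose that $\mathrm{FF}(I)=2\omega+k$ with $k\ge1$, and keep $I^*$ and $\mathcal S$ from Lemma 5 and its proof. It suffices to show that $3\omega\ge10k+10$.

For a crowded interval $X$, put $e(X)=|N[X]|-2\omega$. Lemma 4(b) sharpens (2) to $m(X^\circ)\ge m(X)+e(X)$. Let $\mathcal C$ be a collection of crowded intervals whose positions all lie in $(-1,0)$ or all lie in $(0,1)$. The count of Section 4.1, at $\varepsilon$ or at $1-\varepsilon$ respectively, now gives

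$$\omega\ge k+2+2|\mathcal C|+e(X)\qquad\text{for every } X\in\mathcal C. \tag{3}$$

**Count on the left.** Let $L$ have the highest color in $\mathcal S$. Some color up to $2\omega+k$ is missing from $N[I^*]$. That color exceeds $\mathrm{FF}(I^*)$ and appears in $\mathcal S$, so $\mathrm{FF}(L)>\mathrm{FF}(I^*)$.

Let $\mathcal T$ consist of the input intervals with position in $(0,1)$ and color above $\mathrm{FF}(L)$. Every neighbor of $I$ with color above $\mathrm{FF}(L)$ is crowded and lies outside $\mathcal S$. It is therefore a copy of $I$ or a member of $\mathcal T$.

Copies of $I$ meet $L$, so by (1) all colors up to $2\omega+k$ appear in $N[L]\cup\mathcal T$. Thus $e(L)\ge k-|\mathcal T|$, and (3) with $\mathcal C=\mathcal S$ gives

$$\omega\ge4k+4-|\mathcal T|. \tag{4}$$

If $\mathcal T$ is empty, we are done.

**Count on the right.** Otherwise, let $R$ have the highest color in $\mathcal T$. Every neighbor of $I$ with color above $\mathrm{FF}(R)$ is a copy of $I$, and so meets $R$. Hence all colors up to $2\omega+k$ appear in $N[R]$, and $e(R)\ge k$. The members of $\mathcal T$ are crowded, so (3) with $\mathcal C=\mathcal T$ gives

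$$\omega\ge2k+2+2|\mathcal T|. \tag{5}$$

Adding twice (4) to (5) yields $3\omega\ge10k+10$. ∎

## 5 Conclusion

On open and closed unit intervals, a color $2\omega+k$ with $k\ge1$ forces $3k+4$ intervals through one point, and a single pivot suffices to find them. Counting at a second point shows that the competitive ratio of FirstFit on these inputs is at most $2.3$. The ratio is at least $2$ already for closed intervals [1, 2]. We do not know whether FirstFit can ever be forced to use more than $2\omega$ colors on open and closed unit intervals.

## References

[1] M. Chrobak and M. Ślusarek. On some packing problem related to dynamic storage allocation. *RAIRO Informatique Théorique et Applications*, 22(4):487–499, 1988.

[2] L. Epstein and M. Levy. Online interval coloring and variants. In *ICALP 2005*, LNCS 3580, pages 602–613. Springer, 2005.

[3] S. Faghfoor Maghrebi. First-Fit uses fewer than $(3+2\sqrt2)\omega$ colors on nonempty interval graphs. arXiv:2612.35875, 2026.

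[4] H. A. Kierstead, D. A. Smith, and W. T. Trotter. First-fit coloring on interval graphs has performance ratio at least 5. *European Journal of Combinatorics*, 51:236–254, 2016.

[5] H. A. Kierstead and W. T. Trotter. An extremal problem in recursive combinatorics. *Congressus Numerantium*, 33:143–153, 1981.

[6] B. Krekelberg and A. H.-H. Liu. On the FirstFit algorithm for online unit-interval coloring. arXiv:2502.06558, 2025.

[7] N. S. Narayanaswamy and R. Subhash Babu. A note on first-fit coloring of interval graphs. *Order*, 25(1):49–53, 2008.
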